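\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\uf}{\underline{f}}
\newcommand{\of}{\overline{f}}
\newcommand{\uF}{\underline{F}}

\begin{document}

\title{An approximation scheme for minimizing forms\\ of unbounded degree over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regular grids and P\'olya's theorem give a polynomial time approximation scheme for minimizing a form over the standard simplex, provided that its degree is fixed. We determine the complexity of approximation when the degree is arbitrary. Let $f$ be given as a list of at most $N$ terms in at most $N$ variables. Let $\|f\|_+$ be the maximum over the simplex of the form obtained by replacing the coefficients of $f$ by their absolute values. For fixed $\eps>0$, we find deterministically a point whose value is within $\eps\|f\|_+$ of the minimum, in time $N^{O(\log N/(\eps\log\log N))}$ times a polynomial in the input length. In particular, this time suffices to approximate within a factor $1-\eps$ the maximum of any form with nonnegative coefficients, such as the Lagrangian of a uniform hypergraph with edges of any size. Under the Gap Exponential Time Hypothesis the exponent is optimal up to an absolute constant factor, for every fixed $\eps\le 1/2$ and already for Lagrangians. If the error is measured by the range of function values instead, the problem is NP-hard for a small constant $\eps$.
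\end{abstract}

\section{Introduction and preliminaries}\label{secintro}

Let $f=\sum_{\alpha\in A}f_\alpha x^\alpha$ be a nonzero form of degree $d\ge1$ in $n$ variables, where $A$ is the set of exponents with $f_\alpha\ne0$. We are interested in the values
$$\uf:=\min_{x\in\Delta_n}f(x),\qquad \of:=\max_{x\in\Delta_n}f(x),\qquad\text{where }\ \Delta_n:=\Big\{x\in\R^n_+:\sum_{i=1}^nx_i=1\Big\}.$$
By the theorem of Motzkin and Straus \cite{MS}, computing $\uf$ is NP-hard already for $d=2$. For each fixed $d$, however, there is a polynomial time approximation scheme (PTAS). This is due to Bomze and de Klerk \cite{BK02} for $d=2$ and to de Klerk, Laurent and Parrilo \cite{KLP06} in general, and the error analysis was refined in \cite{KLS13,Sun}.

The running time of this scheme is exponential in the degree, although a form of very high degree may have a very short description. In this paper we let the degree be part of the input. We show that, for the error measure defined below, the number of terms then governs the complexity, and we find its effect exactly.

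\subsubsection*{Notation}
The set of forms of degree $d$ in $n$ variables is $\mathcal H_{n,d}$, and $[n]:=\{1,\dots,n\}$. For $y\in\R^n_+$ and $T\subseteq[n]$ we put $y(T):=\sum_{i\in T}y_i$, $|y|:=y([n])$ and $\supp y:=\{i:y_i>0\}$, and $y_T$ is the restriction of $y$ to $T$. We write $I(n,d):=\{\alpha\in\N^n:|\alpha|=d\}$, $\alpha!:=\prod_i\alpha_i!$, $t^{\underline d}:=t(t-1)\cdots(t-d+1)$ and $x^{\underline\alpha}:=\prod_ix_i^{\underline{\alpha_i}}$. Logarithms are natural.

As an input, $f$ is the list of its terms, with rational coefficients and with exponents in binary. The bit length of this list is $\langle f\rangle$, and
$$N:=\max\{n,|A|,16\}.$$
All constants hidden in $O(\cdot)$ are absolute.

\subsubsection*{Bounds from regular grids and from P\'olya's theorem}
Let $f_{\Delta(n,r)}$ be the minimum of $f$ on the grid $\{\gamma/r:\gamma\in I(n,r)\}$. For $r\ge d$, let $f^{(r-d)}_{\min}$ be the largest $\mu$ for which $(\sum_ix_i)^{r-d}f-\mu(\sum_ix_i)^r$ has nonnegative coefficients. Then $f^{(r-d)}_{\min}\le\uf\le f_{\Delta(n,r)}$. Sun \cite{Sun} compares the two bounds directly, by means of the formula
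\begin{equation}\label{polya}
f^{(r-d)}_{\min}=\min_{\gamma\in I(n,r)}\ \sum_{\alpha\in A}f_\alpha\frac{\gamma^{\underline\alpha}}{r^{\underline d}}
\end{equation}
(see also \cite{PR01}). Let $\rho(f)$ be the difference between the largest and the smallest of the Bernstein coefficients $f_\alpha\alpha!/d!$, $\alpha\in I(n,d)$. It is shown in \cite[Section 5]{Sun} that
\begin{equation}\label{sun}
f_{\Delta(n,r)}-f^{(r-d)}_{\min}\le\frac{(r+d-1)^{\underline d}-r^d}{r^{\underline d}}\,\rho(f).
\end{equation}
One passes to the range of function values through the inequality $\rho(f)\le\binom{2d-1}{d}d^d(\of-\uf)$ of \cite{KLP06}. The factor in (\ref{sun}) is at most $\eps$ only if $r\ge\binom d2/\eps$, and both bounds require $\binom{n+r-1}{r}$ evaluations.

No analysis can make the regular grid efficient for unbounded degree. For the single term $f=-x_1\cdots x_n$ we have $f_{\Delta(n,r)}=0$ unless $r\ge n$, and then the grid has at least $2^{n-1}$ points.

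\subsubsection*{The error measure}
We measure errors by
$$\|f\|_+:=\max_{x\in\Delta_n}f^+(x),\qquad\text{where }\ f^+:=\sum_{\alpha\in A}|f_\alpha|x^\alpha .$$
Thus $\eps\|f\|_+$ is the largest change in a value of $f$ on $\Delta_n$ that relative errors of size $\eps$ in the coefficients can cause. Each value of $f^+$ on $\Delta_n$ is an average of the Bernstein coefficients of $f^+$, so
$$\max_{x\in\Delta_n}|f(x)|\le\|f\|_+\le\max_{\alpha\in A}|f_\alpha|\frac{\alpha!}{d!}.$$
In particular $\|f\|_+\le\rho(f)$ as soon as one monomial of degree $d$ is missing from $f$. If all coefficients are negative, then $\|f\|_+=|\uf|$, and an error of $\eps\|f\|_+$ is a relative error of $\eps$ in the optimal value.

\subsubsection*{Contribution of the paper}
Our main result (Theorem \ref{thmmain}) is a deterministic algorithm which, for any form $f$ and fixed $\eps$, finds $x\in\Delta_n$ with $f(x)-\uf\le\eps\|f\|_+$ in time
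$$N^{O\left(\frac{\log N}{\eps\log\log N}\right)}\langle f\rangle^{O(1)}.$$
The degree enters only through its bit length. Under the Gap Exponential Time Hypothesis (Gap-ETH), this exponent is optimal up to an absolute constant factor for every fixed $\eps\le1/2$, even for square-free forms with all coefficients equal to $-1$ (Theorem \ref{thmlow}). One cannot replace $\|f\|_+$ by $\of-\uf$, since the problem then becomes NP-hard (Theorem \ref{thmrange}). For fixed $d$ the known PTAS remains faster.

To our knowledge, no quasi-polynomial scheme was known for unbounded degree, even for hypergraph Lagrangians. The quasi-polynomial schemes of Bernasconi et al.\ \cite{BCCF} allow more general feasible sets, but fix the degree. The SONC and SAGE relaxations \cite{IdW,MCW} have size independent of the degree, but do not come with a prescribed accuracy. The closest result in spirit is the quasi-polynomial algorithm of Lee et al.\ \cite{LLMPT} for maximizing a positive sum of Gaussian kernels, which uses Euclidean dimension reduction. Our problem turns into a signed sum of Poisson kernels, and the dominant cost comes from the small coordinates, where these kernels are far from Gaussian.

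The main new step is a covering lemma: the support of a random grid point drawn from a negative minimizer is almost covered by the supports of a few monomials of $f$ (Lemma \ref{lemcover}). It comes from iterating the comparison of $\gamma^{\underline\alpha}$ with $\gamma^\alpha$ that underlies \cite{Sun}, and from an inequality of Talagrand \cite{Tal}. We also use a fingerprint argument in the style of Kleitman and Winston \cite{KW}, Maurey's sampling lemma \cite{Pis}, and pairwise independent sampling \cite{CG}. The lower bound combines the clique reduction of \cite{FGLSS} with a birthday argument, in the spirit of \cite{AIM}.

\subsubsection*{Structure}
Section \ref{secscheme} states the main theorem and removes the degree from the problem. Sections \ref{secsmall} and \ref{seclarge} treat the small and the large coordinates of a minimizer, and Section \ref{secgen} completes the proof. The two hardness results are in Sections \ref{secsf} and \ref{secrange}.

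\section{The approximation scheme}\label{secscheme}

\begin{theorem}\label{thmmain}
There are an absolute constant $C$ and a deterministic algorithm with the following property. Given $f\in\mathcal H_{n,d}$ as a list of terms, and given $\eps\in(0,1)$ with $1/\eps\in\N$, it computes a rational point $x\in\Delta_n$ with
\begin{equation}\label{goal}
f(x)-\uf\le\eps\|f\|_+
\end{equation}
in time at most $2^{(2/\eps)^C}\,N^{C\log N/(\eps\log\log N)}\,\langle f\rangle^C$.
\end{theorem}

We fix a large absolute constant $\ell_0$. Let $\ell$ be the least integer with $\ell\ge\ell_0$, $\ell\ge1/\eps$ and $\ell^{30}\ge2\log N$, and put
$$L:=\ell^{30}.$$
Then $N\le e^{L/2}$ and $L=O(\log N+\eps^{-30})$. Inequalities that hold for all large $\ell$ will be used without comment. After rescaling $\eps$, it suffices to reach the error $O(\eps)\|f\|_+$ in time $\exp(O(L^2/(\eps\log L)))\langle f\rangle^{O(1)}$.

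The algorithm is an enumeration. To \emph{guess} an object at \emph{cost} $c$ means to branch over at most $e^c$ candidates, which are computed from the input and the earlier guesses, and which include the object. Costs add up. An exponent in $A$ costs at most $L$, and so does a variable. A subset with at most $k$ elements of a known set $W$ costs at most $k\log(|W|+1)$. A branch is abandoned if a stated size bound fails or a step is undefined. The work along each branch will be $e^{O(L)}\langle f\rangle^{O(1)}$.

For $y\in\R^n_+$ define
$$F_\alpha(y):=\frac{(e/d)^d}{\|f\|_+}\,f_\alpha y^\alpha e^{-|y|},\qquad G_\alpha(y):=|F_\alpha(y)|,\qquad F:=\sum_{\alpha\in A}F_\alpha,\qquad G:=\sum_{\alpha\in A}G_\alpha .$$
The algorithm does not need to know the normalizing factor. For $x\in\Delta_n$ and $t\ge0$ we have $F(tx)=\theta(t)f(x)/\|f\|_+$ and $G(tx)=\theta(t)f^+(x)/\|f\|_+$, where $\theta(t):=(t/d)^de^{d-t}$. The function $\theta$ has its maximum $1$ at $t=d$, and it vanishes at $0$ and at infinity. Therefore
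\begin{equation}\label{Gle1}
G(y)\le1\qquad\text{for all }y\in\R^n_+ .
\end{equation}
Moreover, with $\uF:=\min_{y\in\R^n_+}F(y)$,
\begin{equation}\label{back}
\uf=\uF\,\|f\|_+\ \text{ if }\uf<0,\qquad f(y/|y|)\le F(y)\|f\|_+\ \text{ if }F(y)<0 .
\end{equation}
The degree plays no further role in the estimates until Section \ref{secgen}.

We call $G_\alpha(y)$ the \emph{weight} of $\alpha$ at $y$. For $a,b\ge0$ let $D(a,b):=a\log(a/b)-a+b$, with $D(0,b)=b$ and $D(a,0)=\infty$ for $a>0$. For vectors let $D(\alpha,y):=\sum_iD(\alpha_i,y_i)$. The inequality $\log t\le t-1$ at $t=\sqrt{b/a}$, and (\ref{Gle1}), give respectively
\begin{equation}\label{div}
D(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad G_\alpha(y)=G_\alpha(\alpha)e^{-D(\alpha,y)}\le e^{-D(\alpha,y)} .
\end{equation}
We say that $\alpha\in A$ is \emph{active} at $y$ if $D(\alpha,y)\le L$. The inactive exponents have total weight at most $Ne^{-L}\le\eps/2$. Hence
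\begin{equation}\label{active}
\text{if }F(y)\le-\eps,\text{ then the exponents active at $y$ have total weight at least }\eps/2 .
\end{equation}
The next two lemmas are consequences of (\ref{Gle1}).

\begin{lemma}\label{lemtilt}
Let $y\in\R^n_+$.
\begin{itemize}
\item[(i)] For $T\subseteq[n]$ and $k\ge0$, the exponents with $\alpha(T)\le k$ have total weight at most $2^ke^{-y(T)/2}$ at $y$.
\item[(ii)] If $y_i>0$, the exponents with $|\sqrt{\alpha_i}-\sqrt{y_i}|>\ell$ have total weight at most $2e^{-\ell^2}$ at $y$.
\item[(iii)] If $z\in\R^n_+$ has the same support as $y$, then
$$\sum_{\alpha:\,G_\alpha(y)>0}\frac{G_\alpha(y)^2}{G_\alpha(z)}\le\exp\Big(\sum_{i\in\supp y}\frac{(y_i-z_i)^2}{z_i}\Big).$$
\end{itemize}
\end{lemma}

\begin{proof}
In each case we apply (\ref{Gle1}) at a suitable point $y'$.

(i) Halve the coordinates in $T$. Then $G_\alpha(y)=2^{\alpha(T)}e^{-y(T)/2}G_\alpha(y')$.

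(ii) Replace $y_i$ by $a=(\sqrt{y_i}+\ell)^2$. If $\alpha_i\ge a$, then
$$G_\alpha(y')=(a/y_i)^{\alpha_i}e^{y_i-a}G_\alpha(y)\ge e^{D(a,y_i)}G_\alpha(y)\ge e^{\ell^2}G_\alpha(y).$$
The lower tail is empty unless $\sqrt{y_i}>\ell$. In that case the same computation applies to $a=(\sqrt{y_i}-\ell)^2$ and $\alpha_i\le a$.

(iii) Take $y'_i=y_i^2/z_i$ on $\supp y$, and $y'_i=0$ elsewhere. Then $G_\alpha(y)^2/G_\alpha(z)=G_\alpha(y')e^{|y'|-2|y|+|z|}$.
\end{proof}

\begin{lemma}\label{lemsmooth}
Let $y\in\R^n_+$.
\begin{itemize}
\item[(i)] If $Y$ is a random point of $\R^n_+$ with independent coordinates and mean $y$, then $|\E F(Y)-F(y)|\le8\sum_i\operatorname{Var}Y_i$.
\item[(ii)] If $y'\in\R^n_+$ vanishes outside $\supp y$ and $\delta:=\big(\sum_{i\in\supp y}(y_i'-y_i)^2/y_i\big)^{1/2}\le1$, then $|F(y')-F(y)|\le4\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $F$ to an entire function, reading $e^{-|y|}$ as $\exp(-\sum_iy_i)$. By (\ref{Gle1}) at the point $(|z_1|,\dots,|z_n|)$,
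\begin{equation}\label{complex}
|F(z)|\le\exp\Big(\sum_i(|z_i|-\operatorname{Re}z_i)\Big)\qquad(z\in\mathbb C^n).
\end{equation}

(i) If one coordinate of a point of $\R^n_+$ is moved by a complex number of modulus $1$, then (\ref{complex}) gives $|F|\le e^2$. By Cauchy's estimate, $|\partial_i^2F|\le2e^2<16$ on $\R^n_+$. Now replace $y_i$ by $Y_i$ for one $i$ at a time, and use Taylor's formula. The linear term has mean zero, and the remainder has mean at most $8\operatorname{Var}Y_i$ in absolute value.

(ii) Assume $\delta>0$ and put $\phi(w):=F(y+w(y'-y)/\delta)$. For $a>0$ and $\zeta\in\mathbb C$ we have
$$|a+\zeta|\le\frac{a^2+|a+\zeta|^2}{2a}=a+\operatorname{Re}\zeta+\frac{|\zeta|^2}{2a}.$$
Hence (\ref{complex}) gives $|\phi(w)|\le e^{|w|^2/2}$. The Schwarz lemma on the unit disc yields $|\phi(\delta)-\phi(0)|\le2\sqrt e\,\delta\le4\delta$.
\end{proof}

\section{The case of small coordinates}\label{secsmall}

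For $H\subseteq[n]$ and a nonnegative rational vector $u$ indexed by $[n]\setminus H$, let
$$Q(H,u):=\{y\in\R^n_+:\ y_i\ge1/\ell\ \text{ for }i\in H,\quad y_i=u_i\ \text{ for }i\notin H\}.$$

\begin{proposition}\label{propsmall}
Suppose that $\uF\le-\eps$. At cost $O(L^2/(\eps\log L))$ one can guess a pair $(H,u)$ with
$$\min_{y\in Q(H,u)}F(y)\le\uF+c_1\eps,$$
where $c_1$ is an absolute constant.
\end{proposition}

We will round the small coordinates of a minimizer randomly to a regular grid. For fixed $\eps$, up to about $(L/\log L)^2$ of them stay nonzero. Guessing these variables one by one would be too expensive, so we will guess them in groups, as supports of monomials. We begin by bounding the sum of the small coordinates.

\begin{lemma}\label{lemmass}
Let $F(y)\le-\eps$, $t\ge2$ and $T=\{i:y_i<e^{-t}\}$. Then $\alpha(T)\le2L/t$ for every $\alpha$ active at $y$, and $y(T)\le3L/t+2\log(2/\eps)$.
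\end{lemma}

\begin{proof}
Since $\alpha_i$ is an integer, $D(\alpha_i,y_i)\ge\alpha_i(t-1)\ge\alpha_it/2$ for $i\in T$. This gives the first claim. By (\ref{active}) and Lemma \ref{lemtilt}(i) we then have $\eps/2\le2^{2L/t}e^{-y(T)/2}$, which gives the second.
\end{proof}

For an integer $K\ge1$ put $\lambda(K):=K+2+\lceil\log K\rceil$.

\begin{lemma}\label{lemcoef}
Let $g=\sum_\beta g_\beta z^\beta$ be a polynomial with nonnegative coefficients such that $g(z)\le e^{|z|}$ for all $z\ge0$. Then the coefficient of $z^\gamma$ in $g^K$ is at most $\lambda(K)^{|\gamma|}/\gamma!$.
\end{lemma}

\begin{proof}
Define $a_0=1$ and $a_{k+1}=a_ke^{1/a_k}$. We show by induction that the coefficient of $z^\gamma$ in $g^k$ is at most $a_k^{|\gamma|}/\gamma!$. This is clear for $k=0$. If it holds for $k$, then the coefficient of $z^\gamma$ in $g^{k+1}$ is at most
$$\sum_{\beta\le\gamma}g_\beta\frac{a_k^{|\gamma|-|\beta|}}{(\gamma-\beta)!}
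=\frac{a_k^{|\gamma|}}{\gamma!}\sum_\beta g_\beta\frac{\gamma^{\underline\beta}}{a_k^{|\beta|}}
\le\frac{a_k^{|\gamma|}}{\gamma!}\,g(\gamma/a_k)\le\frac{a_{k+1}^{|\gamma|}}{\gamma!}.$$
The middle step bounds a sum of the type (\ref{polya}) by a value at a grid point.

From $1+t\le e^t\le1+t+t^2$ on $[0,1]$ we get $a_k\ge k+1$ and $a_{k+1}\le a_k+1+1/(k+1)$. So $a_K\le K+2+\log K$.
\end{proof}

We need the following case of Talagrand's inequality on control by several points.

\begin{theorem}\label{thmtal}{\rm\cite[Theorem 3.1.1, with $q=2$]{Tal}}
Let $\gamma$ be a random vector in $\N^T$ with independent coordinates, where $T$ is finite. Let $\mathcal B\subseteq\N^T$ have $\Pr(\gamma\in\mathcal B)>0$, and put
$$h(\gamma):=\min_{\beta,\beta'\in\mathcal B}\big|\{i\in T:\gamma_i\notin\{\beta_i,\beta_i'\}\}\big| .$$
Then $\Pr(h(\gamma)\ge k)\le2^{-k}\Pr(\gamma\in\mathcal B)^{-2}$ for all $k\ge0$.
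\end{theorem}

In \cite{Tal} the coordinates are identically distributed. The version above follows by taking $|T|$ independent copies of $\gamma$ and reading the $i$-th coordinate of the $i$-th copy.

\begin{lemma}\label{lemcover}
Let $F(y)\le-\eps$, $T\subseteq[n]$ and $K\ge1$. Let $\gamma_i$, $i\in T$, be independent Poisson variables with means $\lambda(K)y_i$. With probability at least $7/8$, there are $2K$ exponents active at $y$ (not necessarily distinct) whose supports cover all but
$$O\big(K\log(2/\eps)+y(T)\log(2K)\big)$$
elements of $\supp\gamma$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(K)$. For $z\in\R^T_+$ let
$$g(z):=e^{|z|}\sum_{\alpha\text{ active at }y}G_\alpha\big(z,y_{[n]\setminus T}\big).$$
This is a polynomial in $z$ with nonnegative coefficients. We have $g(z)\le e^{|z|}$ by (\ref{Gle1}), and $g(y_T)\ge\frac\eps2e^{y(T)}$ by (\ref{active}). Let $\mathcal B$ be the set of exponents occurring in $g^K$. By Lemma \ref{lemcoef},
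$$\Pr(\gamma\in\mathcal B)=e^{-\lambda y(T)}\sum_{\beta\in\mathcal B}\frac{\lambda^{|\beta|}}{\beta!}y_T^\beta\ \ge\ e^{-\lambda y(T)}g(y_T)^K\ \ge\ (\eps/2)^Ke^{-(\lambda-K)y(T)} .$$
Apply Theorem \ref{thmtal} with $k=3-2\log_2\Pr(\gamma\in\mathcal B)$, which has the required order. With probability at least $7/8$, all but $k$ elements of $\supp\gamma$ lie in $\supp\beta\cup\supp\beta'$ for some $\beta,\beta'\in\mathcal B$. Each of $\beta,\beta'$ is the restriction to $T$ of a sum of $K$ active exponents.
\end{proof}

The uncovered elements must still be guessed individually. The next lemma makes most of them cheap.

\begin{lemma}\label{lemcont}
Let $F(y)\le-\eps$, and let $S$ be the support of an exponent $\alpha^0$ active at $y$. Then $y([n]\setminus S)\le L$. Given $S$, one can guess at cost $O(L^{4/3})$ a set $W\subseteq[n]\setminus S$ with
$$|W|\le e^{2L^{2/3}}\qquad\text{and}\qquad y\big([n]\setminus(S\cup W)\big)=O(L^{2/3}).$$
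\end{lemma}

\begin{proof}
We have $y([n]\setminus S)\le D(\alpha^0,y)\le L$. Put $s=L^{1/3}$. For $J\subseteq[n]\setminus S$ define
\begin{align*}
A_J&:=\{\alpha\in A:\ J\subseteq\supp\alpha,\ \ |\supp\alpha\setminus S|\le4L\},\\
W_J&:=\{i\notin S:\ |A_{J\cup\{i\}}|\ge e^{-s^2}|A_J|\}.
\end{align*}
These sets are computed from $A$, $S$ and $J$ alone. Since $\sum_{i\notin S}|A_{J\cup\{i\}}|\le4L|A_J|$, we have $|W_J|\le4Le^{s^2}\le e^{2s^2}$ whenever $A_J\ne\emptyset$. We will take $W=W_J$ with $|J|\le s$, so the cost is at most $sL$.

Let $U:=\{i\notin S:y_i\ge e^{-s}\}$, so that $|U|\le Le^s$. Let $\alpha$ be active at $y$. By (\ref{div}) and the triangle inequality, $\sum_i(\sqrt{\alpha_i}-\sqrt{\alpha_i^0})^2\le4L$, and hence $\alpha\in A_\emptyset$. Start from $J=\emptyset$. As long as some $i\in U\cap\supp\alpha$ lies outside $W_J$, add it to $J$. Each step divides $|A_J|$ by more than $e^{s^2}$ and keeps $\alpha$ in $A_J$. As $|A|\le e^{s^3}$, the process stops after at most $s$ steps. At that point $J\subseteq U$ and $\alpha(U\setminus W_J)=0$.

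At most $(|U|+1)^s\le e^{2s^2}$ sets $J$ arise in this way. By (\ref{active}), one of them arises from exponents of total weight at least $\frac\eps2e^{-2s^2}$. For this $J$, Lemma \ref{lemtilt}(i) with $k=0$ gives
$$y(U\setminus W_J)\le4s^2+2\log(2/\eps)=O(s^2).$$
The coordinates outside $S\cup U$ have sum $O(s^2)$, by Lemma \ref{lemmass} with $t=s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propsmall}]
Let $y$ minimize $F$ on $\R^n_+$. Put $T:=\{i:y_i<1/\ell\}$ and $H:=[n]\setminus T$, and let
$$M_1:=L/\log L,\qquad M_2:=L^{2/3}.$$
Lemma \ref{lemmass} with $t=\log\ell$ gives $y(T)=O(M_1)$, and $\alpha(T)=O(M_1)$ for every active $\alpha$.

\emph{Guessing $H$.} Guess an active exponent, with support $S$, and the set $W$ of Lemma \ref{lemcont}. Then $H$ is determined by the following three sets.
\begin{itemize}
\item The set $S\cap T$ has $O(M_1)$ elements, and costs $O(L^2/\log L)$.
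\item The set $H\cap W$ has at most $\ell\,y(W)\le\ell L$ elements. As a subset of $W$ it costs $O(\ell L^{5/3})$.
\item The set $H\setminus(S\cup W)$ has $O(\ell L^{2/3})$ elements, and costs $O(\ell L^{5/3})$.
\end{itemize}
We now also know $T_1:=T\cap(S\cup W)$ and $T_2:=T\setminus T_1$. They satisfy
$$\log(|T_1|+1)=O(L^{2/3}),\qquad y(T_j)=O(M_j)\quad(j=1,2).$$

\emph{Rounding.} For $j=1,2$ let $K_j:=\lceil M_j/\eps\rceil$ and $\lambda_j:=\lambda(K_j)$. Choose independent Poisson variables $\gamma_i$, $i\in T$, with mean $\lambda_jy_i$ for $i\in T_j$. Put $Y_i:=\gamma_i/\lambda_j$ for $i\in T_j$, and $Y_i:=y_i$ for $i\in H$. By Lemma \ref{lemsmooth}(i),
$$\E F(Y)-\uF\le8\Big(\frac{y(T_1)}{\lambda_1}+\frac{y(T_2)}{\lambda_2}\Big)=O(\eps).$$
Also $F(Y)-\uF\ge0$ and $\E|\gamma|=O(K_1M_1)$. By Markov's inequality, for suitable absolute constants each of the events
$$F(Y)\le\uF+c_1\eps,\qquad|\gamma|=O(K_1M_1)$$
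has probability at least $7/8$. So does the conclusion of Lemma \ref{lemcover}, for each of $(T_1,K_1)$ and $(T_2,K_2)$. Fix an outcome $\gamma$ in all four events, and put $u:=Y_T$. Then $Y\in Q(H,u)$, and it remains to guess $\gamma$.

\emph{Guessing $\gamma$.} The $2K_1+2K_2$ covering exponents cost $O(K_1L)=O(L^2/(\eps\log L))$. They leave uncovered at most
$$O\big(K_j\log(2/\eps)+M_j\log(2K_j)\big)=O(\ell^2M_j)$$
elements of $T_j\cap\supp\gamma$. Each of these costs $O(L^{2/3})$ if $j=1$, and at most $L$ if $j=2$. Their total cost is therefore $O(\ell^2L^{5/3})$.

Each covering exponent has $O(M_1)$ nonzero entries in $T$. So we now know a set of $O(K_1M_1)$ variables that contains $\supp\gamma$. At most $2^{a+b}$ vectors in $\N^a$ have sum at most $b$. Hence $\gamma$ costs a further $O(K_1M_1)$.

Since $\ell^2L^{5/3}=L^2/\ell^8$, the total cost is $O(L^2/(\eps\log L))$.
\end{proof}

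\section{The case of large coordinates}\label{seclarge}

The set $H$ may contain almost all the variables. Nevertheless, the coordinates in $H$ cost less than the small ones.

\begin{proposition}\label{proplarge}
Let $Q=Q(H,u)$ be given, and suppose that $\min_QF\le-\eps$. At cost $O(L^2/\ell^2)$ one can guess a rational point $y'\in Q$ with $F(y')\le\min_QF+40\eps$.
\end{proposition}

The proof uses Maurey's lemma \cite{Pis} twice.

\begin{lemma}\label{lemmaurey}
Let $v=\sum_jw_jv_j$ be a finite sum in a Euclidean space. Assume that $\sum_j|w_j|\le\sigma$, and that $\|v_j\|\le V$ whenever $w_j\ne0$. For every $k\ge1$ there are indices $j_1,\dots,j_k$ and signs $\eta_1,\dots,\eta_k\in\{0,\pm1\}$ with
$$\Big\|v-\frac\sigma k\sum_{t=1}^k\eta_tv_{j_t}\Big\|\le\frac{\sigma V}{\sqrt k}.$$
\end{lemma}

\begin{proof}
Let $Z$ be $\sigma\operatorname{sign}(w_j)v_j$ with probability $|w_j|/\sigma$, and $0$ with the remaining probability. Then $\E Z=v$. The average of $k$ independent copies of $Z$ has mean squared distance at most $\sigma^2V^2/k$ from $v$.
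\end{proof}

\begin{proof}[Proof of Proposition \ref{proplarge}]
Let $y$ minimize $F$ on $Q$. In this proof ``active'' means active at $y$, and
$$\|v\|:=\Big(\sum_{i\in H}v_i^2/y_i\Big)^{1/2}.$$
This norm is used only in the analysis. In linear combinations we keep only the coordinates in $H$. For $v\in\R^H$, let $\pi(v)$ be the point of $Q$ with coordinates $\max\{v_i,1/\ell\}$ for $i\in H$.

\emph{Step 1: the optimality condition.} Put
$$s_\alpha:=F_\alpha(y)/F(y),\qquad m:=\sum_{\alpha\in A}s_\alpha\alpha .$$
Then $\sum_\alpha s_\alpha=1$ and $|s_\alpha|\le\ell\,G_\alpha(y)$, so $\sum_\alpha|s_\alpha|\le\ell$. For $i\in H$ we have
$$y_i\,\partial_iF(y)=\sum_\alpha F_\alpha(y)(\alpha_i-y_i)=F(y)(m_i-y_i).$$
This quantity is zero if $y_i>1/\ell$, and nonnegative if $y_i=1/\ell$. As $F(y)<0$, it follows that $y=\pi(m)$. Hence
\begin{equation}\label{proj}
\|\pi(v)-y\|\le\|v-m\|\qquad\text{for all }v\in\R^H .
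\end{equation}

\emph{Step 2: truncating the exponents.} Guess an active exponent $\alpha^0$. By (\ref{div}), at most $L/\ell^2$ indices $i\in H$ have $|\sqrt{\alpha^0_i}-\sqrt{y_i}|>\ell$. Guess these indices, and for each of them guess $r_i:=\lfloor\sqrt{y_i}\rfloor$, which is within $\sqrt L+1$ of $\sqrt{\alpha_i^0}$. The cost is $O(L^2/\ell^2)$. For the other $i\in H$ put $r_i:=\lfloor\sqrt{\alpha_i^0}\rfloor$. Then $|r_i-\sqrt{y_i}|\le2\ell$ for all $i\in H$. So the known interval
$$I_i:=\big[\max\{r_i-3\ell,0\}^2,\ (r_i+3\ell)^2\big]$$
contains every $a\ge0$ with $|\sqrt a-\sqrt{y_i}|\le\ell$, and all its points satisfy $|\sqrt a-\sqrt{y_i}|\le5\ell$. For $\alpha\in A$ let $\tilde\alpha_i$ be the point of $I_i$ nearest to $\alpha_i$. It lies between $y_i$ and $\alpha_i$.

If $i\in H$ and $t=|\sqrt a-\sqrt{y_i}|$, then $|a-y_i|/\sqrt{y_i}\le t(2+t\sqrt\ell)$. Together with (\ref{div}), this gives
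\begin{align}
\|\alpha-y\|&\le\ell\max\{D(\alpha,y),L\}&&\text{for all }\alpha\in A,\label{raw}\\
\|\tilde\alpha-y\|&\le\sqrt L\,(2+5\ell^{3/2})\le\ell^{17}&&\text{for active }\alpha.\label{clipped}
\end{align}
Let $b$ be the truncation of $\alpha^0$, and put
$$v_\alpha:=\tilde\alpha-b,\qquad v:=\sum_{\alpha\text{ active}}s_\alpha v_\alpha .$$
The vectors $v_\alpha$ are known, and $\|v_\alpha\|\le2\ell^{17}$ for active $\alpha$. We have
$$m-b-v=\sum_{\alpha\text{ inactive}}s_\alpha(\alpha-b)+\sum_{\alpha\text{ active}}s_\alpha(\alpha-\tilde\alpha).$$
By (\ref{div}), (\ref{raw}) and (\ref{clipped}), the first sum has norm at most
$$N\sup_{t>L}\big(\ell e^{-t}\cdot2\ell t\big)\le2\ell^2Le^{-L/2}.$$
In the second sum, $|\alpha_i-\tilde\alpha_i|\le|\alpha_i-y_i|$, and $\alpha_i\ne\tilde\alpha_i$ only if $|\sqrt{\alpha_i}-\sqrt{y_i}|>\ell$. We apply the Cauchy--Schwarz inequality and Lemma \ref{lemtilt}(ii) in each coordinate. The squared norm of the second sum is then at most
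$$\ell^2\cdot2e^{-\ell^2}\sum_{\alpha\text{ active}}G_\alpha(y)\|\alpha-y\|^2\le2\ell^4L^2e^{-\ell^2}.$$
So $\|m-b-v\|\le1/\ell$, and (\ref{proj}) yields
\begin{equation}\label{target}
\|\pi(b+v')-y\|\le\|v'-v\|+1/\ell\qquad\text{for all }v'\in\R^H .
\end{equation}

\emph{Step 3: a coarse approximation.} Apply Lemma \ref{lemmaurey} to $v$, with $\sigma=\ell$, $V=2\ell^{17}$ and $k=\ell^{28}$. At cost $k\log(2N+1)\le L^2/\ell^2$ we guess a vector $v'$ with $\|v'-v\|\le2\ell^4$. By (\ref{target}), the point $z:=\pi(b+v')$ satisfies $\|z-y\|\le3\ell^4$.

If $i\in H$ and $z_i<y_i/2$, then $y_i/4\le\|z-y\|^2\le9\ell^8$. Since $z_i\ge1/\ell$, we conclude that $y_i/z_i\le36\ell^9$ for all $i\in H$. Hence $\sum_{i\in H}(y_i-z_i)^2/z_i\le324\,\ell^{17}\le\ell^{18}$, and Lemma \ref{lemtilt}(iii) gives
\begin{equation}\label{chi}
\sum_{\alpha\text{ active}}\frac{G_\alpha(y)^2}{G_\alpha(z)}\le e^{\ell^{18}} .
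\end{equation}

\emph{Step 4: a short list of exponents.} Take a prime $P$ with $2^L\le P\le2^{L+1}$. We build a table $\xi:\mathbb Z/P\mathbb Z\to A$ in which each $\alpha$ has relative frequency
$$p_\alpha\ge\frac{G_\alpha(z)}{4G(z)}\ge\frac{G_\alpha(z)}4 .$$
To do this, compute upper bounds $q_\alpha$ for the ratios $G_\alpha(z)/G(z)=|f_\alpha|z^\alpha/f^+(z)$, with error at most $1/N$. Give $\lceil Pq_\alpha/4\rceil$ entries to $\alpha$. This uses at most $P/2+N\le P$ entries, and the others are filled arbitrarily.

Let $R:=4^{\ell^{18}}\le P$. For independent uniform $a,a'\in\mathbb Z/P\mathbb Z$, the exponents $\xi_j:=\xi(a+ja')$, $j\in[R]$, are pairwise independent with distribution $p$. Put $w_\alpha:=s_\alpha/p_\alpha$ for active $\alpha$, and $w_\alpha:=0$ otherwise. Let
$$\bar v:=\frac1R\sum_{j=1}^Rw_{\xi_j}v_{\xi_j}.$$
Then $\E\bar v=v$ and $\E|w_{\xi_j}|\le\ell$. By (\ref{chi}), $\E w_{\xi_j}^2\le4\ell^2e^{\ell^{18}}$. Therefore
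$$\E\|\bar v-v\|^2\le16\,\ell^{36}(e/4)^{\ell^{18}}\le\frac1{4\ell^2}.$$
By Markov's inequality, some pair $(a,a')$ gives both $\|\bar v-v\|\le1/\ell$ and $\frac1R\sum_j|w_{\xi_j}|\le4\ell$. We guess this pair, at cost $O(L)$.

\emph{Step 5: a fine approximation.} Apply Lemma \ref{lemmaurey} to $\bar v$, with $\sigma=4\ell$, $V=2\ell^{17}$ and $k=\ell^{38}$. The indices now range over $[R]$ only. So at cost $k\log(2R+1)=O(\ell^{56})=O(L^2/\ell^4)$ we guess a vector $v''$ with $\|v''-\bar v\|\le8/\ell$. By (\ref{target}), the point $y':=\pi(b+v'')$ satisfies $\|y'-y\|\le10/\ell$. It agrees with $y$ outside $H$, so Lemma \ref{lemsmooth}(ii) gives $F(y')\le F(y)+40/\ell\le F(y)+40\eps$.
\end{proof}

\section{The general case}\label{secgen}

The two propositions apply when $\uf$ is sufficiently negative. We cannot always arrange this by subtracting a multiple of $(\sum_ix_i)^d$, because that form has $B:=\binom{n+d-1}{d}$ terms. The following lemma supplies the alternative.

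\begin{lemma}\label{lemdense}
Either $B\le2^{756L}$, or one can guess at cost $O(L)$ a rational point $x\in\Delta_n$ with $f^+(x)\le\eps\|f\|_+$.
\end{lemma}

\begin{proof}
Assume that $B>2^{756L}$. For $y=dx$ we have $f^+(x)/\|f\|_+=G(y)\le\sum_{\alpha\in A}e^{-D(\alpha,y)}$. Since $N2^{-L}\le\eps$, it suffices to find $y$ with $|y|=d$ for which this sum is at most $N2^{-L}$.

Suppose first that $n\ge2d$. Then $B\le(e(n+d)/d)^d\le(n/d)^{4d}$, so $(n/d)^d\ge2^L$. Take $y_i=d/n$ for all $i$. Then $D(\alpha,y)\ge d\log(n/d)$ for every $\alpha\in A$, as required.

Now suppose that $n<2d$. Since $B$ is large, we have $n\ge2$ and $d\ge18$. Put
$$k:=\lceil(n-1)/36\rceil\le\min\{n-1,\,d/9\},\qquad q:=\big\lfloor\sqrt{d/(9k)}\big\rfloor+1\ge2 .$$
Then
$$B\le\big(e(1+d/k)\big)^{36k}\le(10e\,q^2)^{36k}\le q^{252k},$$
so $q^k\ge2^{3L}$. Let $q':=\min\{q,2^{3L}\}$, and let $k'\le k$ be least with $(q')^{k'}\ge2^{3L}$. Note that $(q')^{k'}\le2^{6L}$.

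For $t\in\{0,\dots,q'-1\}^{k'}$ define $y$ by $y_j=9t_j^2$ for $j\le k'$, by $y_{k'+1}=d-\sum_{j\le k'}y_j\ge0$, and by $y_j=0$ for $j>k'+1$. For every real $a$,
$$\sum_{s\in\mathbb Z}e^{-(a-3s)^2}\le1+2\sum_{s\ge0}e^{-(3/2+3s)^2}<2^{2/3}\le(q')^{2/3}.$$
By (\ref{div}), the average of $e^{-D(\alpha,y)}$ over all $t$ is therefore at most $(q')^{-k'/3}\le2^{-L}$, for each $\alpha$. So one of these points $y$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Put $c_2:=c_1+41$. We may assume that $n\ge2$ and $c_2\eps\le1/5$. The algorithm collects the candidate points from all the cases below that are compatible with the value of $B$.

\emph{Case 1: $\uf\le-c_2\eps\|f\|_+$.} Then $\uF\le-c_2\eps$ by (\ref{back}). Propositions \ref{propsmall} and \ref{proplarge} give a point $y'$ with $F(y')\le\uF+(c_2-1)\eps<0$. By (\ref{back}), the point $x=y'/|y'|$ satisfies $f(x)\le\uf+c_2\eps\|f\|_+$.

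\emph{Case 2: $\uf>-c_2\eps\|f\|_+$ and $B>2^{756L}$.} The point of Lemma \ref{lemdense} satisfies $f(x)-\uf\le(1+c_2)\eps\|f\|_+$.

\emph{Case 3: $B\le2^{756L}$.} A monomial $x^\alpha$ attains its maximum on $\Delta_n$ at $\alpha/d$. So the number
$$\mu_0:=\max_{\alpha\in A}|f_\alpha|(\alpha/d)^\alpha$$
satisfies $\mu_0\le\|f\|_+\le N\mu_0$. In this case it can be computed exactly, because $d<B$. Guess $\mu=2^j\mu_0$ with $2\|f\|_+\le\mu\le4\|f\|_+$, and expand $h:=f-\mu(\sum_ix_i)^d$. Then $\|h\|_+\le5\|f\|_+$ and $\underline h\le-\|f\|_+\le-\|h\|_+/5$, so Case 1 applies to $h$. As $h$ has at most $B$ terms, its parameter $L$ exceeds that of $f$ by at most a constant factor. We obtain a point $x$ with
$$f(x)-\uf=h(x)-\underline h\le5c_2\eps\|f\|_+ .$$

In total we have listed $\exp(O(L^2/(\eps\log L)))$ rational points of $\Delta_n$, and one of them has error $O(\eps)\|f\|_+$. Their bit lengths are polynomial in $L$, $n$ and $\log d$.

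At each point we compute $f(x)/\mu_0$ with error at most $\eps$, and we return a point with the least computed value. This adds at most $2\eps\|f\|_+$ to the error. Each nonzero term of $f(x)/\mu_0$ equals $\pm e^t$, where $t\le0$ is an integer combination of logarithms of rationals, all of polynomial bit length. So the term can be approximated within $\eps/N$ in polynomial time, even for binary exponents. The numbers $q_\alpha$ in Step 4 of Proposition \ref{proplarge} are obtained in the same way, after dividing all terms of $f^+(z)$ by an approximately largest one.
\end{proof}

For nonnegative coefficients the guarantee is multiplicative. In this case homogeneity can also be dropped, and the time stays quasi-polynomial if the degree is polynomial in $N$.

\begin{corollary}\label{cornonneg}
Let $f$ be a polynomial of degree $d\ge1$ with nonnegative coefficients, given as a list of terms, and let $\eps$ be as in Theorem \ref{thmmain}. One can compute $x\in\Delta_n$ with $f(x)\ge(1-\eps)\of$
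\begin{itemize}
\item[(i)] within the time bound of Theorem \ref{thmmain}, if $f$ is homogeneous;
\item[(ii)] in time $\exp\big(O\big((\eps^{-1}\log N\,\log(2d/\eps))^2\big)\big)\langle f\rangle^{O(1)}$ in general.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thmmain} to $-f$, and note that $\|f\|_+=\of$.

For (ii), choose $k=O(\eps^{-1}\log(2d/\eps))$ with $\log(2kd+2)\le\eps k$. Expand $f^k=\sum_{j=0}^{kd}h_j$ into homogeneous parts, each of which has at most $N^k$ terms. By (i), compute for each $j$ a point $x^j$ with $h_j(x^j)\ge\overline{h_j}/2$; any point will do if $h_j$ is constant. Some $j$ has $\overline{h_j}\ge\of^{\,k}/(kd+1)$. For this $j$ we get $f(x^j)\ge(2kd+2)^{-1/k}\,\of\ge(1-\eps)\of$. Return the best of the points $x^j$.
\end{proof}

\begin{example}
Let $V\subseteq\{0,1\}^m$ be a nonempty set, given as a list. We look for the product distribution on $\{0,1\}^m$ under which $V$ is most likely. Consider the form $f=\sum_{v\in V}\prod_{i=1}^mx_{i,v_i}$ of degree $m$ in $2m$ variables. If $t_i=x_{i,0}+x_{i,1}>0$ for all $i$, then $f(x)$ is $t_1\cdots t_m$ times the probability of $V$ under the marginals $x_{i,1}/t_i$. So $\of$ is $m^{-m}$ times the optimal probability. For fixed $\eps$, Corollary \ref{cornonneg}(i) finds a distribution within a factor $1-\eps$ of the optimum in quasi-polynomial time. In contrast, $f$ vanishes on the whole regular grid unless $r\ge m$, and then the grid has at least $2^m$ points.
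\end{example}

\section{The square-free case}\label{secsf}

The Lagrangian of a $d$-uniform hypergraph on $[n]$ is the maximum over $\Delta_n$ of $\sum_I\prod_{i\in I}x_i$, where $I$ runs over the edges. We show that Theorem \ref{thmmain} is tight already for these forms.

We use Gap-ETH \cite{Din,MR} in the following form. There are $\delta,\eta\in(0,1)$ such that no deterministic algorithm running in time $O(2^{\eta m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses.

\begin{theorem}\label{thmlow}
Assume Gap-ETH. There is a constant $c>0$ such that, for every fixed $\eps\in(0,1/2]$, no deterministic algorithm finds a point satisfying (\ref{goal}) in time $N^{c\log N/(\eps\log\log N)}$ times a polynomial in $\langle f\rangle$. This holds even for square-free forms with all coefficients equal to $-1$, and even if the polynomial may depend on $\eps$.
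\end{theorem}

\begin{proof}
Take a formula with $m$ clauses, where $m$ is large in terms of $\eps$ and $\delta$. Split the clauses into $k=\lceil m/t\rceil$ groups of at most $t=\lceil\log m\rceil$ clauses. As in \cite{FGLSS}, form a graph with one vertex for each group and each assignment of the variables of that group that satisfies it. Two vertices are adjacent if they belong to different groups and their assignments are consistent.

This graph has $n\le k8^t\le m^4$ vertices. Let $\omega$ be its clique number. If the formula is satisfiable, then $\omega=k$. If every assignment violates at least $\delta m$ clauses, then $\omega\le k-\delta m/t\le(1-\delta/2)k$.

Put $d:=\lceil4\sqrt{\eps k/\delta}\rceil+1\le k$ and
$$f:=-\sum_I\ \prod_{i\in I}x_i ,$$
where $I$ runs over the cliques of size $d$. If there is no such clique, then the formula is unsatisfiable and we stop. Otherwise we use the known extension of the Motzkin--Straus formula to cliques (see \cite{SS}):
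$$\|f\|_+=-\uf=\Lambda(\omega),\qquad\text{where }\ \Lambda(s):=\frac1{d!}\prod_{j=1}^{d-1}\Big(1-\frac js\Big).$$
To see this, take a minimizer with minimal support. If two vertices of the support were nonadjacent, then $f$ would be affine under a transfer of mass between them, and the support could be reduced. So the support is a clique. Maclaurin's inequality gives the value $-\Lambda(s)$ for a clique of size $s\ge d$, and $\Lambda(s)$ increases with $s$.

In the unsatisfiable case we have $1/\omega-1/k\ge\delta/(2k)$, so
$$\frac{\Lambda(\omega)}{\Lambda(k)}\le\prod_{j=1}^{d-1}\Big(1-j\Big(\frac1\omega-\frac1k\Big)\Big)\le\exp\Big(-\frac{\delta}{2k}\binom d2\Big)\le e^{-4\eps}<1-\eps .$$
Hence a point $x$ satisfying (\ref{goal}) has $-f(x)\ge(1-\eps)\Lambda(k)$ if and only if the formula is satisfiable.

We have $\log N\le4d\log m$, so $f$ can be written down in time $2^{o(m)}$. Moreover $d^2=O(\eps k/\delta)$ and $\log d\ge\frac13\log m$. Since $s^2/\log s$ increases for $s\ge2$,
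$$\frac{(\log N)^2}{\eps\log\log N}\le\frac{48\,d^2\log m}{\eps}=O(m/\delta).$$
An algorithm as in the statement, followed by an exact evaluation of $f(x)$, would thus distinguish the two cases in time $2^{O(cm/\delta)+o(m)}$. This contradicts Gap-ETH if $c$ is a sufficiently small multiple of $\delta\eta$.
\end{proof}

For square-free forms, Sun \cite[Section 4]{Sun} shows that $f^{(r-d)}_{\min}=(r^d/r^{\underline d})f_{\Delta(n,r)}$. So when $\uf<0$, the grid with $r=O(d^2/\eps)$ gives relative error $\eps$, in time $n^{O(d^2/\eps)}$. For the forms in the proof above, where $d=\Theta(\log N/\log\log N)$ in the satisfiable case, this has the same order in the exponent as Theorem \ref{thmmain}. In this sense, under Gap-ETH the hardest instances already occur at degree about $\log N/\log\log N$, and higher degrees add no further difficulty.

\section{The case of errors relative to the range}\label{secrange}

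For fixed degree it is customary to measure errors by $\of-\uf$. For unbounded degree, cancellation between terms makes this much harder.

\begin{theorem}\label{thmrange}
There is a constant $\eps_0>0$ such that it is NP-hard to find $x\in\Delta_n$ with $f(x)-\uf\le\eps_0(\of-\uf)$. This holds for forms of degree at most $2n^2$, given as lists of terms, in which every term involves at most three variables.
\end{theorem}

\begin{proof}
Take a graph with vertex set $[m]$, where $m$ is large, and with edge set $E\ne\emptyset$. Let $\kappa\ge|E|/2$ be the size of a maximum cut. Put $k=m^2$, and for $i\in[m]$ define the homogenized Chebyshev polynomial
$$C_i(x):=\sum_{j=0}^k(-1)^j\binom{2k}{2j}x_0^{k-j}x_i^j=\operatorname{Re}\big(\sqrt{x_0}+\sqrt{-1}\,\sqrt{x_i}\big)^{2k}.$$
The form $f:=\sum_{ij\in E}C_iC_j$ has $n=m+1$ variables and degree $2k$, and it can be expanded in polynomial time.

On the simplex, $|C_i|\le(x_0+x_i)^k\le1$. Hence $\of-\uf\le2|E|$. Also $\uf\ge|E|-2\kappa$, because a multilinear function attains its minimum over $[-1,1]^m$ at a vertex.

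Take a maximum cut. Put $x_i=x_0\tan^2(\pi/(2k))$ on one side and $x_i=0$ on the other, and normalize. Then $C_i(x)=-(x_0+x_i)^k$ on the first side and $C_i(x)=x_0^k$ on the second. Since $\tan(\pi/(2k))\le2/k$, we have $x_0\ge1-4m/k^2$, and so $x_0^{2k}\ge1-8/m$. Therefore $\uf\le|E|-2\kappa+8|E|/m$.

A point $x$ as in the statement thus satisfies
$$\Big(1-2\eps_0-\frac8m\Big)\kappa\le\frac{|E|-f(x)}2\le\kappa .$$
It is NP-hard to approximate $\kappa$ within some constant factor smaller than $1$ \cite{Has}, and the theorem follows.
\end{proof}

\begin{remark}
The constants in Theorem \ref{thmmain} are very large, and the algorithm is not meant for practical use. We also leave two questions open.

First, homogenization can destroy sparsity. So Theorem \ref{thmmain} does not cover sparse inhomogeneous polynomials with coefficients of both signs, and we do not know whether they admit a similar scheme.

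Second, the lower bound $\uf\ge f(x)-\eps\|f\|_+$ is certified by the enumeration itself. We do not know whether it has an algebraic certificate of P\'olya type of comparable size.
\end{remark}

\end{document}
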